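# A SINGLE-TASK LAW FOR HONEST UNCERTAINTY IN HARD-BUDGET EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evaluator with a hard budget can repeat runs, cut them short, consult judges, or skip tasks. We determine the narrowest honest interval that any adaptive combination of these choices can give for the mean score of $M$ fixed tasks. The answer is a relative-entropy modulus defined by experiments on one task. When $\log(1/\alpha)\gg\log\log M$, the modulus is the optimal width with leading constant one, up to explicit small budget and additive corrections. This holds for every finite query model and every distribution of task types, with error terms independent of the model's size. When tasks can be fully audited, one policy attains the modulus on every cohort without knowing its composition. When queries can be replayed, the law also holds at fixed confidence, up to constants. In general the $\log\log M$ threshold is necessary: at every fixed $\alpha$ there is a finite model in which a lottery over designs beats the modulus by a power of $M$. Evaluating the modulus reveals a critical budget and a new $M^{-2/3}$ law for early decisive events.

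## 1 Introduction

A benchmark score can be easy to estimate and expensive to certify. Anonymous (2026) quantifies this gap for $M$ tasks with $L$ planned paths each, where a path takes at most $K$ responses. With $(M+t)K$ responses, the best honest width on the worst *pure* cohort, whose labels agree within tasks, has order $[M(t+\sqrt M)]^{-1/2}$. That work leaves open other cohorts, optimal constants, and the best use of paths that end early.

For example, suppose that most tasks in an agent benchmark are solved at once, some are never solved, and the rest vary between runs. The evaluator may abandon long paths at random, revisit tasks whose runs disagree, or check a cheap judge against an expensive one. Each choice affects both the estimation error and the evidence available about that error. A comparison among a few such procedures does not show how far any of them is from the best.

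The question is: *given the available queries, their costs, and the composition of the benchmark, what is the narrowest honest interval, and which policy attains it?*

The main result reduces this question to one task. Fix a way of querying a task. Consider every explanation of the resulting data as some cohort together with some bad luck, measured by relative entropy. The modulus is the range of scores allowed by $\log(2/\alpha)/M$ units of bad luck per task, minimized over affordable ways of querying. At high confidence, interleaving tasks, balancing the sample and recycling savings cannot improve on it to first order.

There are three contributions:

- matching bounds with leading constant one over all adaptive hard-budget policies, and a policy that needs no knowledge of the cohort (Theorems 1 and 2);
- a constant-factor law at fixed confidence, and a counterexample showing that the confidence threshold of the sharp law has the right order (Theorems 3 and 4); and
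- a phase transition in the budget, with a sharp critical window for early decisive events (Proposition 5).

## 2 Related work

**Fixed-benchmark certification.** The starting point is Anonymous (2026); see also Cheng et al. (2026). Its pair envelope is an instance of the certificates in Section 5, and its contamination argument motivates Lemma 10. Sarkar & Baichoo (2026) find the minimax cost of certifying scaling curves up to logarithms, and an instance-dependent cost as precision grows on a fixed list. Ye (2026) constructs honest intervals for fixed binomial mixtures and leaves a matching lower bound open. The closest rate-function result is due to Shekhar & Ramdas (2026). They treat uniform sampling without replacement, assume that $\log(1/\alpha)$ dominates the alphabet size times $\log M$, and match their bounds up to constants.

**Moduli and duality.** For a given experiment, moduli of continuity govern estimation and honest length (Donoho & Liu, 1991; Cai & Low, 2004). Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019) obtain matching estimators by convex duality; the latter also treat fixed latent parameters. Our information functional is the conditional relative entropy of the method of types (Csiszár & Körner, 2011). Van Parys (2021) uses related rate functions for noisy population data. Lemma 6 adapts the reverse information projection behind growth-optimal e-values (Grünwald et al., 2024). These tools are established. The main new step is a converse that stays exact over adaptive policies and below the $M^{-1/2}$ scale.

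**Adaptive designs.** Chernoff (1959) and Garivier & Kaufmann (2016) characterize optimal adaptive experiments on a fixed instance as the error probability vanishes. Here the number of unknowns grows with the budget. Lee & Valiant (2021) reduce adaptive estimation in an infinite population of coins to single-coin rules, up to constants. Lemma 8 is an adaptive version of the conditioning argument of Csiszár (1984).

Table 1: The nearest guarantees.

| Work | Observations | Instances | Match between bounds |
|---|---|---|---|
| Anonymous (2026) | Adaptive binary paths | Worst pure cohort | Constants depending on $\alpha,L$ |
| Polyanskiy & Wu (2019) | One given channel | Worst case | Constants |
| Shekhar & Ramdas (2026) | Uniform sampling | Each population | Constants, for $\log(1/\alpha)\gg\log M$ |
| Sarkar & Baichoo (2026) | Adaptive answer paths | Classes, or one list asymptotically | Logarithms |
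| This paper | Any finite adaptive query model | Every profile | Constant one, for $\log(1/\alpha)\gg\log\log M$ |

## 3 A general fixed-cohort measurement problem

Each task has a hidden *type* $\xi$ in a finite set $\Xi$ and a score $\phi(\xi)\in[0,1]$. A cohort is $\mathcal C=(\xi_1,\dots,\xi_M)$, and the target is

$$\theta_{\mathcal C}=\frac1M\sum_{i=1}^M\phi(\xi_i).$$

The *history* of a task is a node $x$ of a finite tree, initially the root. At $x$, finitely many queries are available, possibly none. Query $a$ returns $y$ with known probability $p_\xi(y\mid x,a)$, using fresh randomness, and the history becomes $(x,a,y)$. Let $p_\xi(x)$ be the product of these probabilities along $x$. The function $\operatorname{cost}(x)$ vanishes at the root and increases weakly along paths. Units are chosen so that it is at most one.

A *policy* chooses tasks and queries adaptively, with private randomness. It stops at histories $X_1,\dots,X_M$ and reports a nonempty closed interval $I\subseteq[0,1]$. It has budget $B$ if $\sum_i\operatorname{cost}(X_i)\le B$ always.

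In the *path model* of Anonymous (2026), a type is a row of $L$ decisive-event times in $\{1,\dots,K+1\}$. Its score is the fraction of entries equal to $K+1$. A query advances a path to a chosen depth at most $K$, or to its event if that comes first. One cost unit is $LK$ responses. Noisy judges are random queries, and known task features are free first queries. Randomized experiments also fit, with treatments as mutually exclusive queries.

**Coverage and width.** A policy is *honest* if $\mathbb P(\theta_{\mathcal C}\in I)\ge1-\alpha$ for every fixed cohort. A *profile* is a distribution $G$ on $\Xi$, and $\mathbb P_G$ draws the types independently from $G$. Profiles are used only to measure width. The target remains the realized mean, and coverage is always required on all cohorts. Write

$$\ell=\log(2/\alpha),\qquad \delta=\ell/M,\qquad \beta=B/M .$$

The letters $c,C$ denote positive absolute constants, and $D$ is relative entropy.

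**The modulus.** Let $W=(W_\xi)$ be a channel from types to a finite set, and put $W_G=\sum_\xi G(\xi)W_\xi$. For a joint law $R$ of $(\xi,X)$ with type marginal $R_\Xi$, let

$$J(R)=D(R\,\|\,R_\Xi\otimes W).$$

For an observation law $P$, define

$$\omega(W,P,\delta)=\max_R\mathbb E_R\phi-\min_R\mathbb E_R\phi, \tag{1}$$

where both extrema are over $R$ with $X$-marginal $P$ and $J(R)\le\delta$.

A *design* $\sigma$ is a randomized decision tree for one task. Its final history has law $W^\sigma_\xi(x)=\sigma(x)p_\xi(x)$, where $\sigma(x)$ collects the design's own choice probabilities. The vectors $\sigma$ form a polytope. Let $\operatorname{cost}_G(\sigma)$ be the mean cost under $W_G^\sigma$. The *certification modulus* is

$$\omega_G(\delta,\beta)=\inf_{\sigma:\ \operatorname{cost}_G(\sigma)\le\beta}\ \omega(W^\sigma,W^\sigma_G,\delta). \tag{2}$$

Since $J$ is convex, the modulus is nonnegative, nondecreasing and concave in $\delta$. Hence $\omega_G(a\delta,\beta)\le a\,\omega_G(\delta,\beta)$ for $a\ge1$. By data processing, passing the output of $W$ through a type-independent kernel cannot decrease $\omega(W,W_G,\delta)$.

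## 4 The sharp certification law

**Theorem 1 (Single-task law).** *Let $0<\eta\le1/2$, $M\ge16$, and*

$$C\eta^{-4}\log\log M\le\ell\le B\le M .$$

*Put $\beta_\pm=(\sqrt\beta\pm\eta\sqrt\delta)^2$. For every model and profile $G$, each bound below holds with $\mathbb P_G$-probability at least $1-e^{-c\eta^3\ell}$.*

*(a) Every honest policy with budget $B$ satisfies*

$$|I|\ge(1-\eta)\,\omega_G(\delta,\beta_+)-\eta\delta. \tag{3}$$

*(b) Some honest policy with budget $B$, which applies one design independently to the tasks, satisfies*

$$|I|\le(1+\eta)\,\omega_G(\delta,\beta_-)+\eta\delta. \tag{4}$$

The model and profile may change with $M$. No smoothness, identifiability or positive variance is assumed. If $\ell/\log\log M\to\infty$, one may let $\eta\to0$. The bounds then agree to first order whenever the modulus is at least of order $\delta$ and is insensitive to a budget change of $o(\sqrt{B\ell})$.

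The difficulty in (a) is that the policy's effective design is random, and different designs are fooled by different cohorts. Counting empirical designs would cost $\log M$ for every node of the tree. The proof instead uses a minimax argument to find priors that work against all designs at a given exponential tilt. The tilt is one-dimensional, so mixtures of two such priors cover every tilt. This leaves a union bound over polylogarithmically many priors. Appendices A–C contain the proofs.

**Must the profile be known?** The policy in (b) is tuned to $G$. Call a model *auditable* if the output of some design determines the type. The path model is auditable.

**Theorem 2 (One policy for every cohort).** *Consider an auditable model with $d$ types. Let $0<\eta\le\min(1/2,\beta)$ and $Cd\eta^{-5}\le\ell\le M$. There is one honest policy with budget $B$ such that, on every fixed cohort, with probability at least $1-\eta$,*

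$$|I|\le(1+\eta)\,\omega_G(\delta,\beta-\eta)+\eta\delta,$$

*where $G$ is the cohort's empirical profile. If also $Cd\eta^{-4}\log M\le\ell\le B\le M$, then every honest policy with budget $B$ satisfies (3) with probability at least $1-1/M$ on a uniformly random reordering of that cohort.*

In the latter range, one policy competes with an evaluator who knows the whole cohort except for the order of its tasks.

**What survives at fixed confidence?** Call a model *replayable* if any two designs can be combined as follows. Some design costs in expectation at most their sum, on every type, and its output allows one to simulate the output of each without knowing the type. The path model is replayable: run the two designs in turn and reuse paid prefixes.

**Theorem 3 (Fixed-confidence law).** *Consider a replayable model. Let $0<\alpha\le1/12$, $0<\rho\le1/2$, $M\ge2$ and $B\ge C\rho^{-2}\log M$. For every $G$, the infimum over honest policies with budget $B$ satisfies*

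$$c\rho\,\omega_G\!\left(\tfrac1M,(1+\rho)\beta\right)-\tfrac1M\ \le\ \inf\mathbb E_G|I|\ \le\ 2\ell\,\omega_G\!\left(\tfrac1M,(1-\rho)\beta\right)+\tfrac1M .$$

The lower bound converts any honest policy into one design plus a small random audit (Appendix D). Without replay, the law can fail by a polynomial factor.

**Theorem 4 (A lottery beats every design).** *For each $0<\alpha\le1/2$ there are a finite model with free queries and a profile $G$, depending only on $\alpha$, with the following property. Whenever $\delta\le\alpha/3$, some honest policy has $|I|\le18\delta/\alpha^2$ almost surely under $\mathbb P_G$, whereas*

$$\omega_G(\delta,\beta)\ge\tfrac1{10}\,\delta^{1-\alpha/6}\qquad\text{for all }\beta .$$

The model is a chain of judges, each able to expose the tasks that fool its predecessor. The policy draws at random where the chain ends, and a fixed cohort can exploit only one endpoint. At fixed $\alpha$ the gap is at least of order $M^{\alpha/6}$. It still diverges at $\alpha=(\log M)^{-1/2}$, where $\ell\sim\frac12\log\log M$. So $\log\log M$ in Theorem 1 cannot be replaced by anything of smaller order.

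## 5 Budget-feasible designs and certificates

**Certificates.** A *certificate* for a channel $W$ consists of numbers $\lambda_\pm>0$ and functions $u_\pm$ such that

$$\mathbb E_{X\sim W_\xi}\exp\{\pm\lambda_\pm(\phi(\xi)-u_\pm(X))\}\le1\qquad\text{for every }\xi. \tag{5}$$

The values $u_+=\infty$ and $u_-=-\infty$ are allowed. Its length at an observation law $P$ is

$$\operatorname{len}(P)=\mathbb E_P(u_+-u_-)+\delta/\nu,\qquad 1/\nu=1/\lambda_++1/\lambda_- .$$

**The product policy.** Given a design and a certificate, process the tasks in turn with independent randomness. With $\widehat P$ the empirical law of the final histories, report

$$\big[\mathbb E_{\widehat P}u_--\delta/\lambda_-,\ \ \mathbb E_{\widehat P}u_++\delta/\lambda_+\big]\cap[0,1], \tag{6}$$

or $\{0\}$ if this set is empty. If less than one cost unit remains before a task, abort and report $[0,1]$.

The budget then holds on every run. Without aborts, multiplying (5) over tasks and applying Markov's inequality shows that each endpoint fails with probability at most $e^{-\ell}=\alpha/2$ on every cohort. An abort only enlarges the interval. The policy is therefore honest for every $M$ and $\alpha$. Unless it aborts, its width is at most $\max\{\operatorname{len}(\widehat P),0\}$.

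**Computing the optimum.** Lemma 6 identifies (1) with the infimum of certificate lengths. For fixed $\lambda_\pm$, use the variables $\sigma(x)$ and $g_\pm(x)=\sigma(x)e^{\mp\lambda_\pm u_\pm(x)}$. Then (5) is linear, and the length is a constant plus a nonnegative combination of the convex functions $\sigma\log(\sigma/g_\pm)$. Design and interval are thus found together by a convex program with a search over two scalars. Its size does not depend on $M$.

## 6 Evaluating the law

Call a design *revealing* if its output determines the score $G$-almost surely. Let $\beta_*$ be the least mean cost of a revealing design. It is the price of exact point estimation for an evaluator who trusts $G$.

**Proposition 5 (Critical budget).** *Fix an auditable model and a profile with $\beta_*>0$. The following hold for small $\delta$, with constants depending on the model, on $G$, and in (i) on $\beta$.*

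*(i) If $0<\beta<\beta_*$, then $\omega_G(\delta,\beta)\asymp\sqrt\delta$.*

*(ii) If $-\sqrt\delta\le\tau\le1$, then $\omega_G(\delta,\beta_*+\tau)\lesssim\delta/(\tau+\delta^{1/3})$.*

*(iii) In the path model with $K\ge2$, let $G$ be uniform on the rows $(1,\dots,1)$ and $(K+1,\dots,K+1)$. Then $\beta_*=1/(LK)$, and the order in (ii) is attained for $\tau\le1/(16L)$.*

Honest width therefore changes order at the budget where exact estimation becomes possible. In (iii), each task is solved immediately or never. Take $M+t$ responses with $0\le t\le M/16$, and let $C\log\log M\le\ell=o(M)$. Theorem 1 gives optimal width

$$\Theta_{K,L}\!\left(\frac{\ell}{t+\ell^{1/3}M^{2/3}}\right). \tag{7}$$

At $t=0$ the exponent is $2/3$, compared with $3/4$ in the late-event law of Anonymous (2026). An unnoticed disagreement between complete paths adds only variance. An unnoticed late success on a truncated path adds bias, which takes more auditing to exclude.

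## 7 Conclusion

At high confidence, the best honest use of a hard evaluation budget is determined by a problem about one task. Its solution supplies the design, the interval and a limit on every adaptive competitor. Below the $\log\log M$ threshold, randomizing the entire design can be much more powerful.

The scope is finite models in which each query concerns one task. The absolute constants are not optimized, so Theorem 1 makes no numerical claim at 95% confidence. Theorem 3 covers that level with a proportional budget slack. It does not replace the fixed-confidence, exact-budget laws of Anonymous (2026). The pilot in Theorem 2 also uses a small fixed budget per task, and learning the profile inside a critical window remains open.

## References

Anonymous. Sharp limits for honest uncertainty in hard-budget repeated evaluation. Submission to ICLR 2027, 2026.

T. T. Cai and M. G. Low. An adaptation theory for nonparametric confidence intervals. *Annals of Statistics*, 32, 2004.

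Y. Cheng, R. Du, Z. Liu, Q. Chen, H. Lyu, Y. Wei, Y. Zeng, and B. Lin. Cost-efficient LLM evaluation: A framework for narrow confidence intervals under fixed budgets. arXiv:2609.29140, 2026.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30, 1959.

I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12, 1984.

I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Cambridge University Press, second edition, 2011.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. In *COLT*, 2016.

P. Grünwald, R. de Heide, and W. Koolen. Safe testing. *Journal of the Royal Statistical Society B*, 86, 2024.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 37, 2009.

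J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In *SODA*, 2021.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

S. Sarkar and S. Baichoo. Cheap to draw, expensive to trust: Certifying test-time scaling curves. arXiv:2609.40190, 2026.

S. Shekhar and A. Ramdas. Tighter confidence intervals under without replacement sampling via empirical rate functions. arXiv:2603.14423, 2026.

I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 82, 2010.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

B. P. G. Van Parys. Efficient data-driven optimization with noisy data. arXiv:2102.04363, 2021.

K. Ye. Variance-adaptive confidence regions for fixed-benchmark binomial mixtures, with application to LLM evaluation. arXiv:2611.21266, 2026.

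# APPENDIX

Besides Pinsker's and Hoeffding's inequalities, the proofs use these standard facts.

- **Gibbs' principle.** $\log\mathbb E_{P'}e^g=\max_P\{\mathbb E_Pg-D(P\|P')\}$.
- **Divergences.** The Hellinger distance $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ satisfies $h^2\le D\le\chi^2$.
- **Minimax** (Sion, 1958). For a continuous convex–concave function on convex sets, $\min\sup=\sup\min$ if the minimizing set is compact.
- **Berry–Esseen** (Shevtsova, 2010). Let $S$ be a sum of independent $[0,1]$ variables with standard deviation $s$. Its standardized distribution function is within $1/s$ of the normal one, $\Phi$.
- **Chernoff.** For such a sum, $\mathbb P(\sqrt S>\sqrt{\mathbb ES}+z)\le e^{-z^2}$ for $z\ge0$.

## A Certificates and stability

In this section $W$ is any finite channel and $\delta>0$ is arbitrary. Statements about lower endpoints follow from those about upper endpoints by replacing $\phi$ with $1-\phi$.

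**Lemma 6 (Duality).** *If $D(P\|W_G)<\delta$ for some $G$, then $\omega(W,P,\delta)$ is the infimum of $\operatorname{len}(P)$ over certificates.*

*Proof.* For $R$ feasible in (1), Gibbs' principle and (5) give $\lambda_+\mathbb E_R(\phi-u_+)\le J(R)\le\delta$. With the corresponding lower bound, this shows $\omega\le\operatorname{len}(P)$.

Conversely, note that $J(R)=\min_QD(R\|Q\otimes W)$. Combining $P$ with the posterior under $G$ gives an $R$ with $J(R)\le D(P\|W_G)<\delta$. Slater's condition holds, so the maximum in (1) equals

$$\inf_{\lambda>0}\frac{\delta+A_\lambda}{\lambda},\qquad A_\lambda=\max_{R:\,R_X=P}\{\lambda\mathbb E_R\phi-J(R)\}.$$

Put $Z_Q(x)=\sum_\xi Q(\xi)W_\xi(x)e^{\lambda\phi(\xi)}$. Gibbs' principle at each $x$ gives, for every real $\lambda$,

$$\max_{R:\,R_X=P}\{\lambda\mathbb E_R\phi-D(R\|Q\otimes W)\}=\mathbb E_P\log(Z_Q/P). \tag{8}$$

Thus $A_\lambda=\max_Q\mathbb E_P\log(Z_Q/P)$. At a maximizing $Q$, the derivative toward the point mass at $\xi$ is nonpositive:

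$$\sum_{x:\,P(x)>0}W_\xi(x)e^{\lambda\phi(\xi)}\frac{P(x)}{Z_Q(x)}\le1 .$$

Set $\lambda_+=\lambda$ and $u_+=\lambda^{-1}\log(Z_Q/P)$, with $u_+=\infty$ where $P=0$. This satisfies (5) and has $\mathbb E_Pu_+=A_\lambda/\lambda$. ∎

**Lemma 7 (Stable certificates).** *Let $0<\varepsilon\le1/4$, and let $P$ be as in Lemma 6. There is a certificate with the following properties, for every profile $H$.*

*(i) $\operatorname{len}(P)\le\omega(W,P,\delta/(1-\varepsilon))+3\varepsilon\delta$.*

*(ii) If $D(P'\|W_H)\le\varepsilon^3\delta/2$, then $|\operatorname{len}(P')-\operatorname{len}(W_H)|\le\varepsilon\operatorname{len}(W_H)$.*

*(iii) If $M$ independent observations have average law $W_H$, then $\operatorname{len}(\widehat P)\le(1+\varepsilon)\operatorname{len}(W_H)$ with probability at least $1-e^{-\varepsilon^3\delta M/2}$.*

*Proof.* By Lemma 6, take a certificate within $\varepsilon\delta/3$ of optimal at level $\delta/(1-\varepsilon)$. Replace $\lambda_+$ by $\lambda=\min(\lambda_+,1/\varepsilon)$. Jensen's inequality preserves (5).

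Let $T(y)=y^{1-\varepsilon}$ for $y\ge e^{-\lambda}$, extended to $[0,e^{-\lambda}]$ by its tangent line. Then $T$ is increasing and concave, $T(y)\ge y^{1-\varepsilon}$, and $T(0)=\varepsilon e^{-(1-\varepsilon)\lambda}$. Define

$$\lambda_+'=(1-\varepsilon)\lambda,\qquad e^{-\lambda'_+u'_+}=T(e^{-\lambda u_+}).$$

Jensen's inequality gives $\mathbb E_{W_\xi}e^{-\lambda_+'u_+'}\le T(e^{-\lambda\phi(\xi)})=e^{-\lambda_+'\phi(\xi)}$, so (5) still holds. Moreover,

$$u_+'\le\min\Big\{u_+,\ 1+\frac{\log(1/\varepsilon)}{\lambda_+'}\Big\},\qquad \frac1{\lambda'_+}\le\frac{1/\lambda_++\varepsilon}{1-\varepsilon}.$$

Modify the lower half in the same way. Since $2\varepsilon/(1-\varepsilon)+\varepsilon/3\le3\varepsilon$, part (i) follows.

Drop the primes and put $V=\nu(u_+-u_-)$, so that $\operatorname{len}(P')=(\mathbb E_{P'}V+\delta)/\nu$. Since $\nu\le1/(2\varepsilon)$, we have $V\le\nu+\log(1/\varepsilon)\le1/\varepsilon$. For any certificate, Hölder's inequality applied to the two halves of (5) gives

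$$\mathbb E_{W_H}e^{-V}\le1,\qquad\text{and hence}\qquad\mathbb E_{W_H}V\ge0 . \tag{9}$$

We claim that for $v\le1/\varepsilon$ and $|z|\le\varepsilon$,

$$e^{zv}-1-zv\le(2z^2/\varepsilon)(e^{-v}-1+v).$$

If $z,v<0$, compare the power series term by term. Otherwise $zv\le1$, so the left side is at most $z^2v^2$. The claim then follows from $v^2\le(2+\max(v,0))(e^{-v}-1+v)$.

By (9), we obtain $\log\mathbb E_{W_H}e^{zV}\le(z+2z^2/\varepsilon)\mathbb E_{W_H}V$. In particular,

$$\log\mathbb E_{W_H}e^{\pm\varepsilon^2V/2}\le\pm\tfrac12\varepsilon^2(1\pm\varepsilon)\,\mathbb E_{W_H}V .$$

Gibbs' principle now gives (ii). For (iii), the arithmetic–geometric mean inequality bounds the product of the $M$ moment generating functions by $(\mathbb E_{W_H}e^{\varepsilon^2V/2})^M$. Apply Markov's inequality. ∎

Combining Lemma 6 with (i) and (ii), we find that $D(P\|W_G)\le\varepsilon^3\delta/2$ implies

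$$(1-\varepsilon)\,\omega(W,W_G,\delta)\le\omega\big(W,P,\delta/(1-\varepsilon)\big)+3\varepsilon\delta . \tag{10}$$

## B The information limit

Fix $G$ and an honest policy with budget $B$. Transcripts include the policy's random seed. Put $p_G=\sum_\xi G(\xi)p_\xi$. On histories with $p_G>0$, define

$$f_{Q,\lambda}(x)=\log\frac{\sum_\xi Q(\xi)p_\xi(x)e^{\lambda\phi(\xi)}}{p_G(x)},\qquad F_Q(\lambda)=\sum_{i=1}^Mf_{Q,\lambda}(X_i).$$

These functions are concave in $Q$ and convex in $\lambda$, and they do not involve a design. If $W=W^\sigma$ and $R_X=P\ll W_G$, then (8) and $D(P\|W_G)\ge0$ give

$$\lambda\,\mathbb E_R\phi\le J(R)+\mathbb E_Pf_{R_\Xi,\lambda}\qquad\text{for all real }\lambda. \tag{11}$$

### B.1 Two preliminary lemmas

Let $\mathcal S_k$ be the set of laws $P$ on histories with $\mathbb E_P\operatorname{cost}\le\beta$ and $D(P\|W_G^\sigma)\le k/M$ for some design $\sigma$. It is convex and compact, because $D$ is jointly convex and lower semicontinuous.

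**Lemma 8 (Reduction to one task).** *If a transcript event $E$ has $\mathbb P_G(E)\ge e^{-k}$, then $P=M^{-1}\sum_i\mathbb P_G(X_i\in\cdot\mid E)$ belongs to $\mathcal S_k$.*

*Proof.* The cost constraint follows from the hard budget. Factor $P$ along the tree into probabilities of querying or stopping, and outcome probabilities $P(y\mid x,a)$. The first factors define a design $\sigma$, chosen arbitrarily at unreached nodes.

Under $\mathbb P_G$, given the seed and the whole past, query $a$ at history $x$ returns $y$ with probability $p_G(y\mid x,a)=p_G(x,a,y)/p_G(x)$. Let $Z$ be the product of $P(y\mid x,a)/p_G(y\mid x,a)$ over all queries made, with factor one where $P$ does not reach $(x,a)$. Each factor has conditional mean one, so $\mathbb E_GZ=1$. On $E$, we have $Z=\prod_iP(X_i)/W_G^\sigma(X_i)$ almost surely. Therefore

$$M\,D(P\|W_G^\sigma)=\mathbb E_G[\log Z\mid E]\le\log\mathbb E_G[Z\mid E]\le k .\qquad∎$$

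**Lemma 9 (Mass outside an interval).** *Let $0<\varepsilon\le1/4$ and $b=72/\varepsilon$. Let $S$ be a sum of independent $[0,1]$ variables with mean $m$. If $a_-\le a_+\le m-b-\varepsilon(a_+-a_-)$, then*

$$\mathbb P\big(S\le m+b,\ S\notin[a_-,a_+]\big)\ge\varepsilon/12 .$$

*Proof.* Let $s$ be the standard deviation. If $s\le b/2$, Chebyshev's inequality gives $\mathbb P(|S-m|<b)\ge3/4$, which suffices. Otherwise put $z=(m-a_+)/s$. Then $(m-a_-)/s\le z+z/\varepsilon$, and Berry–Esseen gives

$$\mathbb P\big(S\le m,\ S\notin[a_-,a_+]\big)\ge\tfrac12-\{\Phi(z+z/\varepsilon)-\Phi(z)\}-3/s .$$

If $z\ge\varepsilon/2$, the braces are at most $1-\Phi(\varepsilon/2)\le1/2-\varepsilon/6$. If $z<\varepsilon/2$, they are at most $\Phi(1)-1/2\le1/2-\varepsilon/6$. Finally, $3/s\le\varepsilon/12$. ∎

### B.2 Proof of Theorem 1(a)

Work with $S=\sum_i\phi(\xi_i)$ and the scaled interval $MI=[a_-,a_+]$. Set

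$$\varepsilon=\eta/10,\qquad k=\varepsilon^3\ell/4,\qquad \ell'=(1-5\varepsilon)\ell,\qquad w=(1-7\varepsilon)M\omega_G(\delta,\beta_+)-4\varepsilon\ell .$$

Let $\Gamma=\{\lambda_1<\dots<\lambda_n\}$ be a geometric grid with ratio $1+\varepsilon$, with $\lambda_n=1/\varepsilon$ and $1/(2M)\le\lambda_1\le1/M$.

**Step 1: priors that work against every design.** Take $P\in\mathcal S_k$, with associated design $\sigma$. Since costs lie in $[0,1]$, the triangle inequality gives

$$\sqrt{\operatorname{cost}_G(\sigma)}\le\sqrt\beta+h(P,W_G^\sigma)\le\sqrt\beta+\sqrt{k/M}\le\sqrt{\beta_+}.$$

Apply (10) at level $(1-\varepsilon)\ell'/M\ge(1-6\varepsilon)\delta\ge\delta/2$. By concavity of the modulus,

$$M\,\omega(W^\sigma,P,\ell'/M)\ge(1-7\varepsilon)M\omega_G(\delta,\beta_+)-3\varepsilon\ell>w .$$

Fix $\lambda,\lambda'\in\Gamma$. Applying (11) to the two extremizers in (1) yields

$$\sup_{Q,Q'}\left\{\frac{\ell'+M\mathbb E_Pf_{Q,\lambda}}{\lambda}+\frac{\ell'+M\mathbb E_Pf_{Q',-\lambda'}}{\lambda'}\right\}>w .$$

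The supremum is unchanged if the profiles are required to have full support. The expression is then continuous, affine in $P$, and concave in $(Q,Q')$. By the minimax theorem, one pair $(Q,Q')$ makes it exceed $w$ for every $P\in\mathcal S_k$. For this pair, the event

$$\frac{\ell'+F_Q(\lambda)}\lambda+\frac{\ell'+F_{Q'}(-\lambda')}{\lambda'}\le w$$

has probability less than $e^{-k}$. Otherwise Lemma 8 would give a $P\in\mathcal S_k$ at which the expression is at most $w$.

Collect these profiles, over all $\lambda,\lambda'\in\Gamma$, in a deterministic set $\mathcal Q_0$ of size at most $2n^2$. Outside an event of probability $n^2e^{-k}$,

$$U_++U_->w,\qquad\text{where}\quad U_\pm=\min_{\lambda\in\Gamma}\max_{Q\in\mathcal Q_0}\frac{\ell'+F_Q(\pm\lambda)}\lambda . \tag{12}$$

**Step 2: what honesty implies.** Let $\mathcal Q_1\supseteq\mathcal Q_0$ consist of all mixtures of two members of $\mathcal Q_0$ whose odds are an integer power of $1+\varepsilon$ between $\varepsilon/(4M^2)$ and $4M^2/\varepsilon$. For $Q\in\mathcal Q_1$, define a random product measure on cohorts by

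$$\mu_Q(\xi_1,\dots,\xi_M)=\prod_i\frac{Q(\xi_i)p_{\xi_i}(X_i)}{p_G(X_i)} .$$

Then $e^{F_Q(\lambda)}=\int e^{\lambda S}d\mu_Q$. The policy's choices cancel in transcript likelihood ratios. Hence $\mathbb E_Ge^{F_Q(0)}\le1$ and

$$\mathbb E_G\,\mu_Q(S\notin MI)\le\mathbb P_Q(\theta_{\mathcal C}\notin I)\le\alpha .$$

By Markov's inequality, outside an event of probability $2|\mathcal Q_1|e^{-k}$,

$$F_Q(0)\le k\quad\text{and}\quad\mu_Q(S\notin MI)\le2e^{k-\ell}\qquad\text{for all }Q\in\mathcal Q_1. \tag{13}$$

We have $n^2+2|\mathcal Q_1|\le C\{\varepsilon^{-1}\log(M/\varepsilon)\}^5$, which is at most $e^{k/2}$ by the hypothesis on $\ell$. So (12) and (13) hold together with probability at least $1-e^{-k/2}$. Fix such a transcript. We show that

$$a_+\ge U_+-2\varepsilon\ell-\varepsilon(a_+-a_-). \tag{14}$$

Since $a_+\ge0$, we may assume $U_+\ge0$.

**Step 3: one prior for all tilts.** Put $\psi_Q(\lambda)=\ell'+F_Q(\lambda)-\lambda U_+$. We claim that some $Q\in\mathcal Q_1$ has

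$$\psi_Q\ge-3\varepsilon\ell\quad\text{on }[0,1/\varepsilon]. \tag{15}$$

By the definition of $U_+$, each $j$ has a $Q_j\in\mathcal Q_0$ with $\psi_{Q_j}(\lambda_j)\ge0$. Let $s_j=\psi_{Q_j}'(\lambda_j)\le M$. Convexity gives

$$\psi_{Q_j}(\lambda)\ge s_j(\lambda-\lambda_j).$$

At $\lambda=0$ this and (13) imply $-s_j\lambda_j\le\ell'+k\le\ell$.

If $s_1\ge0$, or $s_n\le0$, or some $|s_j|\le\varepsilon$, the corresponding line is at least $-1$ on $[0,1/\varepsilon]$, and (15) holds. Otherwise there is a $j$ with $s_j<-\varepsilon$ and $s_{j+1}>\varepsilon$. The ratio $r=|s_j|/s_{j+1}$ lies in $[\varepsilon/M,2M^2/\varepsilon]$. So $\mathcal Q_1$ contains $Q=(1-\gamma)Q_j+\gamma Q_{j+1}$ with $r\le\gamma/(1-\gamma)\le(1+\varepsilon)r$. Concavity in the prior gives

$$\psi_Q(\lambda)\ge(1-\gamma)s_j(\lambda-\lambda_j)+\gamma s_{j+1}(\lambda-\lambda_{j+1}).$$

This line has nonnegative slope. Its value at zero is at least

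$$(1-\gamma)|s_j|\lambda_j\{1-(1+\varepsilon)^2\}\ge-3\varepsilon\ell .$$

This proves (15).

**Step 4: change of measure.** Put $u=U_+-\varepsilon\ell$ and $g(\lambda)=F_Q(\lambda)-\lambda u$. By (15), $g\ge-(1-2\varepsilon)\ell$ on $[0,1/\varepsilon]$, and

$$g(1/\varepsilon)\ge2\varepsilon\ell>k\ge g(0).$$

So $g$ attains its minimum over this interval at some $\lambda_*<1/\varepsilon$. Then $m=F_Q'(\lambda_*)\ge u$, with equality unless $\lambda_*=0$. In both cases,

$$F_Q(\lambda_*)-\lambda_*m=g(\lambda_*)\ge-(1-2\varepsilon)\ell .$$

Under the probability measure $e^{\lambda_*S-F_Q(\lambda_*)}\mu_Q$, the types are independent and $S$ has mean $m$. If (14) failed, Lemma 9 would apply, because $b\le\varepsilon\ell$. It would give

$$\mu_Q(S\notin MI)\ge\frac\varepsilon{12}\,e^{F_Q(\lambda_*)-\lambda_*(m+b)}\ge\frac\varepsilon{12}\exp\{-(1-2\varepsilon)\ell-72/\varepsilon^2\}>2e^{k-\ell}.$$

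The last step uses $\ell\ge C\eta^{-4}$. This contradicts (13), so (14) holds.

The same argument with $1-\phi$ gives $-a_-\ge U_--2\varepsilon\ell-\varepsilon(a_+-a_-)$. Adding the two bounds and using (12), we get $(1+2\varepsilon)M|I|\ge w-4\varepsilon\ell$. Thus

$$|I|\ge(1-9\varepsilon)\,\omega_G(\delta,\beta_+)-8\varepsilon\delta .\qquad∎$$

## C Attaining the law

For a profile $H$ and budget $\beta'$, choose a design within $\varepsilon\delta$ of the infimum in (2). Apply Lemma 7 at $P=W_H^\sigma$. By concavity, the resulting certificate has

$$\operatorname{len}(W^\sigma_H)\le\frac{\omega_H(\delta,\beta')+4\varepsilon\delta}{1-\varepsilon}. \tag{16}$$

Call this design and certificate the *tuned pair* for $(H,\beta')$. Write $\kappa=(1+\varepsilon)/(1-\varepsilon)$.

### C.1 Proof of Theorem 1(b)

Take $\varepsilon=\eta/10$ and run the product policy with the tuned pair for $(G,\beta_-)$. An abort requires the total cost of the unaborted run to exceed $B-1$. That total has mean at most $M\beta_-$, so the Chernoff bound limits the abort probability to $\exp\{-(\eta\sqrt\ell-1)^2\}$. By Lemma 7(iii) and (16), outside a further event of probability $e^{-\varepsilon^3\ell/2}$,

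$$|I|\le\kappa\{\omega_G(\delta,\beta_-)+4\varepsilon\delta\}.$$

This implies (4). ∎

### C.2 Proof of Theorem 2

Take $\varepsilon=\eta/20$ and $m=\lceil2d/(\varepsilon^4\delta)\rceil$. The hypothesis gives $m\le\eta M/4$. Sample $m$ tasks with replacement, reveal their types, and let $\widehat G$ be the sample's profile.

Then run the product policy on all $M$ tasks, with budget $B-m$ and the tuned pair for $(\widehat G,\beta-3\eta/4)$. On audited tasks, simulate the design from the known type with fresh randomness. Conditional on the pilot, this is the policy of Section 5, so it is honest.

We have $\mathbb E D(\widehat G\|G)\le\mathbb E\chi^2(\widehat G\|G)\le d/m$. So $D(\widehat G\|G)\le\varepsilon^3\delta/2$ with probability at least $1-\varepsilon$. On this event the same bound holds for $D(W^\sigma_{\widehat G}\|W^\sigma_G)$, for every design. By Pinsker's inequality, every design's mean costs under $G$ and $\widehat G$ differ by at most $\eta/4$.

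The tuned design for $(G,\beta-\eta)$ is therefore affordable for $(\widehat G,\beta-3\eta/4)$. Lemmas 6 and 7(ii) give

$$\omega_{\widehat G}(\delta,\beta-3\eta/4)\le\kappa\{\omega_G(\delta,\beta-\eta)+4\varepsilon\delta\}.$$

The design actually used has mean cost at most $\beta-\eta/2$ under $G$. By Hoeffding's inequality it aborts with probability at most $e^{-c\eta^2M}$. Outside a further event of probability $e^{-\varepsilon^3\ell/2}$, Lemma 7 and (16) give

$$|I|\le(1+\varepsilon)\operatorname{len}(W_G^\sigma)\le\kappa\operatorname{len}(W^\sigma_{\widehat G})\le\kappa^3\{\omega_G(\delta,\beta-\eta)+8\varepsilon\delta\}.$$

Since $\kappa^3\le1+7\varepsilon$ and the failure probabilities sum to at most $\eta$, the first claim follows.

For the second, an independent sample of size $M$ from $G$ has empirical profile exactly $G$ with probability at least $(M+1)^{-d}$ (Csiszár & Körner, 2011, Chapter 2). Given this event, it is a uniform reordering of the cohort. By Theorem 1(a), the conditional probability that (3) fails is at most $(M+1)^de^{-c\eta^3\ell}\le1/M$. ∎

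## D Fixed confidence: proof of Theorem 3

### D.1 Upper bound

Use the product policy with a design of mean cost at most $(1-\rho)\beta$. By Lemma 6, the design and certificate can be chosen with length arbitrarily close to

$$\omega_G(\delta,(1-\rho)\beta)\le\ell\,\omega_G(1/M,(1-\rho)\beta).$$

With $V=\nu(u_+-u_-)$, write $\operatorname{len}(\widehat P)=Y/(M\nu)$, where $Y=\ell+\sum_iV(X_i)$. By (9), $\mathbb E_G\max(Y,0)\le\mathbb E_G(Y+e^{-Y})\le2\,\mathbb E_GY$. The abort probability is at most $\exp\{-(\rho\sqrt B/2-1)^2\}\le1/M$. Hence $\mathbb E_G|I|\le2\operatorname{len}(W_G^\sigma)+1/M$. ∎

### D.2 Lower bound

Fix an honest policy, and put $w=M\,\mathbb E_G|I|$ and $\lambda=1/(w+1)$. We use the notation of Appendix B.

**An audit design.** Lemma 8 with $k=0$ gives a design $\sigma_0$ of mean cost at most $\beta$ such that $W_G^{\sigma_0}$ is the average law of the $X_i$. The relative entropy between the transcript laws under $G$ and $Q$ is

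$$\mathbb E_G\sum_i\log\frac{p_G(X_i)}{p_Q(X_i)}=M\,D(W_G^{\sigma_0}\|W_Q^{\sigma_0}).$$

Call $Q$ *close* if $Q\ge G/2$ and this quantity is at most $1/200$. Close profiles form a compact convex set. Their transcript laws are within $1/20$ of the law under $G$ in total variation.

**A design that handles close profiles.** Let $Q,Q'$ be close. By honesty and Markov's inequality, the $Q$-posterior probability of $S\in MI$ is below $1/2$ with $\mathbb P_G$-probability at most $2\alpha+1/20$. Also $\mathbb P_G(F_Q(0)>\log20)\le1/20$. The same bounds hold for $Q'$, and $\mathbb P_G(M|I|>20w)\le1/20$. So with probability at least $5/12>e^{-1}$, none of these five events occurs.

On that event, let $m$ and $s$ be the $Q$-posterior mean and standard deviation of $S$. The posterior is a product measure, so Berry–Esseen gives

$$\frac12\le\frac{20w}{s\sqrt{2\pi}}+\frac2s,\qquad\text{and hence}\qquad s\le20w+4 .$$

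By Chebyshev's inequality, $m$ is within $\sqrt2\,s$ of $MI$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $F_Q(\lambda)\le\log20+\lambda m+\lambda^2s^2$. Adding the corresponding bound for $F_{Q'}(-\lambda)$ gives $F_Q(\lambda)+F_{Q'}(-\lambda)\le C_1$, an absolute constant.

By Lemma 8, some $P_1\in\mathcal S_1$ therefore satisfies

$$\mathbb E_{P_1}(f_{Q,\lambda}+f_{Q',-\lambda})\le C_1/M . \tag{17}$$

By the minimax theorem, a single $P_1\in\mathcal S_1$ satisfies (17) for all close pairs. Let $\sigma_1$ be its associated design. As in Step 1 of Appendix B.2, its mean cost is at most $(\sqrt\beta+M^{-1/2})^2\le(1+\rho/2)\beta$.

**Combining the designs.** Let $\sigma_0'$ run $\sigma_0$ with probability $\rho/2$ and otherwise do nothing. Combine $\sigma_0'$ and $\sigma_1$ by replayability, at mean cost at most $(1+\rho)\beta$. Let $W$ be the channel giving the pair of simulated outputs $(x_0,x_1)$. By data processing,

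$$\omega_G(1/M,(1+\rho)\beta)\le\omega(W,W_G,128/M). \tag{18}$$

Define $P(x_0,x_1)=P_1(x_1)W_G(x_0\mid x_1)$, so that $D(P\|W_G)\le1/M$. Put $\delta'=512/(3M)$. Let $R,R'$ be the maximizer and minimizer defining $\omega(W,P,\delta')$, with type marginals $Q,Q'$.

Data processing gives $D(P\|W_Q)\le\delta'$. The triangle inequality then gives $h^2(W_G,W_Q)\le4\delta'$. Keep only the first output. Since squared Hellinger distance is linear in the design,

$$h^2(W_G^{\sigma_0},W_Q^{\sigma_0})\le8\delta'/\rho .$$

For $\gamma\le1/2$, let $Q_\gamma=(1-\gamma)G+\gamma Q$. If two laws satisfy $q\ge p/2$, then $\chi^2(p\|q)\le(1+\sqrt2)^2h^2(p,q)$. Convexity of $h^2$ therefore gives

$$D(W_G^{\sigma_0}\|W_{Q_\gamma}^{\sigma_0})\le48\gamma\delta'/\rho .$$

For $\gamma=c\rho$ with $c$ small, both $Q_\gamma$ and $Q'_\gamma$ are close. Apply (17) to them. Concavity in the prior and $f_{G,\lambda}+f_{G,-\lambda}\ge0$ yield

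$$\mathbb E_{P_1}(f_{Q,\lambda}+f_{Q',-\lambda})\le C_1/(\gamma M).$$

Now apply (11) to the $(\xi,x_1)$-marginals of $R$ and $R'$. This gives

$$\lambda\,\omega(W,P,\delta')\le2\delta'+C_1/(\gamma M).$$

Finally, use (10) with $\varepsilon=1/4$ at level $128/M$. With (18), it shows that $\omega_G(1/M,(1+\rho)\beta)\le C(w+1)/(\rho M)$, which is the claimed bound. ∎

## E Explicit evaluations

**Lemma 10 (Hidden bias and hidden variance).** *Suppose $D(W_G\|W_Q)\le\delta/2$. Let $m(x)$ and $v(x)$ be the posterior mean and variance of $\phi$ under $Q$, and let $\bar m,\bar v$ be their averages under $W_G$. Then*

$$\omega(W,W_G,\delta)\ge\max\Big\{|\bar m-\mathbb E_G\phi|,\ \min\big(\bar v,\sqrt{\bar v\delta}\big)\Big\}.$$

*Proof.* For $|z|\le1$, put

$$R_z(\xi,x)=W_G(x)\,Q(\xi\mid x)\{1+z(\phi(\xi)-m(x))\}.$$

The chain rule and $D\le\chi^2$ give $J(R_z)\le D(R_z\|Q\otimes W)\le\delta/2+z^2\bar v$. Also $\mathbb E_{R_z}\phi=\bar m+z\bar v$. For the first bound, compare $R_0$ with $G\otimes W$. For the second, take $z=\pm\min\{1,\sqrt{\delta/(2\bar v)}\}$. ∎

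### E.1 Proof of Theorem 4

Let $n=\lceil2/\alpha\rceil\le3/\alpha$. Types are pairs $(y,j)\in\{0,1\}\times\{0,\dots,n\}$, with score $y$. A task can be sent to at most one of $n$ judges, at no cost. On type $(y,0)$, every judge reports $y$. On type $(y,j)$ with $j\ge1$, judge $j$ reports $1-y$, judge $j+1$ raises an alarm if $j<n$, and all others report $y$. Let $G$ be uniform on $(0,0)$ and $(1,0)$.

**The lottery.** Draw $N$ uniformly from $\{1,\dots,n\}$. Send each task independently to a uniform judge among the first $N$. After any alarm, report $[0,1]$. Otherwise report the average answer plus or minus $n^2\delta$, clipped to $[0,1]$. Under $\mathbb P_G$ there are no alarms, so $|I|\le18\delta/\alpha^2$.

Fix any cohort. Let $j_*$ be the least $j\ge1$ such that more than $n\ell$ tasks have second coordinate $j$, with $j_*=\infty$ if there is none. There are three cases.

- If $N<j_*$, at most $n^2\ell$ answers are wrong, and the interval covers.
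- If $N>j_*$, the probability of no alarm is at most $(1-1/n)^{n\ell}\le\alpha/2$.
- The case $N=j_*$ has probability at most $1/n\le\alpha/2$.

So the policy is honest.

**The modulus.** A design skips the task with probability $\sigma_0$ and uses judge $j$ with probability $\sigma_j$. Set $\sigma_{n+1}=0$ and $A=(n\delta)^{-1/n}\in[1,1/\delta]$. We find a $Q$ for Lemma 10 with $\bar v\ge A\delta/8$.

If $\sigma_0>1/2$, take $Q=G$, which has $\bar v\ge1/8$. Otherwise some $i\ge1$ has $\sigma_i\ge1/(2n)$. Let $j\ge i$ be the first index with $\sigma_{j+1}\le\sigma_j/A$. Then $\sigma_j\ge A^{1-n}/(2n)$, so $\gamma=A\delta/(4\sigma_j)\le1/2$. Let $Q$ mix $G$ with weight $1-\gamma$ and the uniform law on $\{(0,j),(1,j)\}$ with weight $\gamma$. Only judge $j+1$ distinguishes $Q$ from $G$, so

$$D(W_G\|W_Q)=\sigma_{j+1}\log\frac1{1-\gamma}\le\frac{2\gamma\sigma_j}A=\frac\delta2,\qquad \bar v\ge\sigma_j\gamma(1-\gamma)\ge\frac{A\delta}8 .$$

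Since $n^{1/(2n)}<5/4$, Lemma 10 gives

$$\omega_G(\delta,\beta)\ge\delta\sqrt A/8\ge\delta^{1-1/(2n)}/10\ge\delta^{1-\alpha/6}/10 .\qquad∎$$

### E.2 Proof of Proposition 5

**Upper bounds.** Skip a task with probability $s$, reveal its type with probability $q$, and otherwise run a cheapest revealing design. The mean cost is at most $q+(1-s-q)\beta_*$. Append the chosen mode to the output. Its law given the history does not depend on the type, so it suffices to bound the modulus of this enlarged channel.

Let $R$ be feasible in (1) at $P=W_G$. Under $R$, a type outside the support of $G$ never appears in the audit mode. Its conditional relative entropy is thus at least $\log\frac1{1-q}\ge q$, and such types have total mass at most $\delta/q$. For every other type, an unskipped output determines the score. Hence

$$\big|\mathbb E_R[\phi;\text{not skipped}]-(1-s)\mathbb E_G\phi\big|\le\delta/q .$$

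Data processing also gives $s\,D(R(\xi\in\cdot\mid\text{skipped})\,\|\,R_\Xi)\le\delta$. By Pinsker's inequality,

$$\big|\mathbb E_R[\phi;\text{skipped}]-s\,\mathbb E_R\phi\big|\le\sqrt{s\delta}.$$

Together these show

$$\omega(W,W_G,\delta)\le\frac2{1-s}\Big(\frac\delta q+\sqrt{s\delta}\Big).$$

For (i), take $q=\beta$ and $s=1-\beta$. For (ii), take $s=\delta^{1/3}$ and $q=(\tau+s\beta_*)/4$. For small $\delta$ this design is affordable and has $q\asymp\tau+\delta^{1/3}$, so its modulus is $O(\delta^{2/3})$. This proves (ii) for $\tau\le\delta^{1/3}$. For $\tau>\delta^{1/3}$, take instead $s=0$ and $q=\tau$, which gives $2\delta/\tau$.

**Lower bound in (i).** With $Q=G$, the quantity $\bar v$ is linear in the design. It is positive on the compact set of designs costing at most $\beta<\beta_*$, so it is bounded away from zero there. Apply Lemma 10.

**Lower bound in (iii).** One response is necessary and sufficient to determine the score under $G$, so $\beta_*=1/(LK)$. Consider an affordable design. Let $s$ be its probability of making no query. Let $q$ be its probability of taking some path to depth $K$ on the row $(K+1,\dots,K+1)$. Counting responses gives

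$$1-s+q(K-1)/2\le1+LK\tau,\qquad\text{so}\qquad q\le2s+4L\max(\tau,0).$$

Put $q_0=4L\{\max(\tau,0)+\delta^{1/3}\}$, which is at most $1/2$ for small $\delta$.

If $s\ge\delta^{1/3}$, use Lemma 10 with $Q=G$ and $\bar v=s/4$. It gives $\omega\ge\delta^{2/3}/4\ge\delta/(8q_0)$.

Otherwise $q\le q_0$. Form $Q$ by moving a fraction $\gamma=\delta/(2q_0)\le1/2$ of the mass on $(K+1,\dots,K+1)$ to $(K,\dots,K)$. These rows differ only at depth $K$, so

$$D(W_G\|W_Q)=\frac q2\log\frac1{1-\gamma}\le\frac\delta2,\qquad \mathbb E_G\phi-\bar m=\frac{\gamma(1-q)}2\ge\frac\delta{8q_0}.$$

In both cases $\omega\ge\delta/(8q_0)$, which proves (iii).

This lower bound is at least $\delta/4$, so it dominates the additive term in Theorem 1 at $\eta=1/10$. The budgets $\beta_\pm$ then differ from $\beta$ by at most $\sqrt\delta=o(\delta^{1/3})$. Substituting $\tau=t/(LKM)$ gives (7). ∎
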